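# Functional Gradient Boosting Competes with Infinitely Deep Residual-like Networks at the Optimal Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional gradient boosting with Frank-Wolfe steps (ResFGB-FW) builds a deep residual-like network one layer at a time. However, its global convergence theorem compares this network only with shallow ones. In this paper, we determine how well the method competes with *deep* networks of its own architecture, with no weak learning condition and no realizability assumption. Let $\lambda<1$ bound the Lipschitz constant of a competitor's feedback branch. For two classes, we show that the excess risk of boosting is asymptotically at most the global minimum of a deeply supervised end-to-end objective. In particular, it is within a factor $(1+\lambda)/(1-\lambda)$ of every infinitely deep network. For three classes no finite factor exists, but feeding back class probabilities instead of logits gives the factor $1/(1-\lambda^2)$ for any number of classes. Moreover, we show that no learner making few weak learning queries improves either factor. Finally, we give statistical guarantees and an exponential separation from shallow boosting.

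## 1 Introduction

A residual network can be viewed as a sequence of functional gradient steps, and this view leads to layer-wise training methods based on boosting (Huang et al., 2018; Nitanda and Suzuki, 2018). Their guarantees rest on weak learning conditions. Nitanda and Suzuki (2020) removed such conditions by changing the architecture. In their method, ResFGB-FW, each layer shrinks the current state and adds two small networks. The *input branch* reads the input, and the *feedback branch* reads the current state. They proved convergence to a risk no larger than that of the best convex combination of input branches. They also proved a generalization bound that does not grow with depth when the feedback gain is at most $1/2$.

The benchmark in that convergence theorem is shallow, and the ordinary Frank-Wolfe method attains it with no feedback at all. We therefore ask: *how much better could the same architecture do if its layers were chosen jointly rather than greedily?* The joint problem is nonconvex, and the set of available blocks moves with the state, so the usual analysis does not apply.

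In this paper, we answer this question with sharp constants. The table gives the worst-case ratio between the limiting excess risk of boosting and that of an infinitely deep competitor whose feedback is $\lambda$-Lipschitz in the quantity it reads.

| Loss | Feedback reads | Ratio | At $\lambda=1/2$ |
|---|---|---|---|
| Logistic, two classes | the logit | $(1+\lambda)/(1-\lambda)$ | $3$ |
| Logistic, three classes | the logits | $\infty$ | $\infty$ |
| Logistic, any number of classes | the probabilities | $1/(1-\lambda^2)$ | $4/3$ |
| Squared, any dimension | the output | $1/(1-\lambda^2)$ | $4/3$ |

The key step is to apply all blocks of the competitor to the *booster's* state and average them. The shrinkage makes this average telescope into the direction of the competitor's output. The remainder is controlled by the risks of the competitor's intermediate layers.

**Contributions**

- We bound the excess risk of boosting by a weighted sum of the layer risks of any contractive network, uniformly in its depth (Theorems 1 and 2).
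- We show that every ratio in the table is optimal among learners that make few weak learning queries. For two classes, we prove a converse for every profile of layer risks (Theorem 3).
- We give finite-sample guarantees, and a problem that the method solves with polynomially many layers and samples while shallow ensembles need exponential weight (Propositions 2 and 3).

**Related Work**

Suggala et al. (2020) compare compositional boosting with deep models under a weak learning condition. Daniely (2026) shows that layer-wise training learns hierarchies of labels. Multicalibration boosting (Globus-Harris et al., 2023; Haimovich et al., 2026) also feeds predictions back, but its weak learners depend jointly on the input and the prediction. Feeding back class probabilities goes back at least to auto-context (Tu, 2008).

The closest results concern unknown link functions. Agarwal et al. (2014) alternate residual fitting with calibration and prove convergence for noiseless multiclass generalized linear models. For scalar single-index models whose link has slopes in $[a,\kappa a]$, Gollakota et al. (2023) obtain the agnostic factor $\kappa$ in squared error. Such models are weight-tied competitors in our setting, and for them our Frank-Wolfe gap is a form of the omnigap of Hu et al. (2024). We improve the factor to $(\kappa+1)^2/(4\kappa)$ and prove it optimal in the query model. We also allow vector outputs and a different block in every layer.

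Our upper bounds resemble smoothness arguments for the price of anarchy (Roughgarden, 2015), and the constant $1/(1-\lambda^2)$ is familiar from projected fixed-point equations (Tsitsiklis and Van Roy, 1999). Our lower bounds adapt the orthogonality method for statistical queries (Blum et al., 1994). The separation uses the inner product argument of Hajnal et al. (1993).

## 2 Preliminary

In this section, we introduce the losses, the competing networks, and the functional gradient.

### 2.1 Problem setting

Let $(X,Y)\sim\nu$, where $Y$ lies in a bounded subset of $\mathbb R^k$. The measure $\nu$ may be a true or an empirical distribution. We consider losses $l(z,y)=\Phi(z)-z^\top y$ that are bounded below. Here $\Phi$ is convex, and the *prediction* $p=\nabla\Phi$ satisfies
$$\|p(z)-p(z')\|_*\le\|z-z'\|$$
for a norm $\|\cdot\|$ and its dual. There are three main examples.

- **Binary logistic:** $k=1$, $y=\pm1$, $l(z,y)=\log(1+e^{-2yz})$, and $p=\tanh$.
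- **Multiclass logistic:** $y$ is one-hot, $\Phi(z)=\log\sum_je^{z_j}$, $p$ is the softmax, and the norm is $\ell_\infty$. The logits $(z,-z)$ give the binary case.
- **Squared:** $\Phi(z)=\|z\|_2^2/2$, $p(z)=z$, and the norm is $\ell_2$.

The conditional and total excess risks are
$$e_x(z)=\mathbb E[l(z,Y)\mid X=x]-\inf_{z'}\mathbb E[l(z',Y)\mid X=x],\qquad \mathcal E(f)=\mathbb E\,e_X(f(X)).$$

### 2.2 Network architecture

Let $\mathcal B$ be a set of blocks $(g,h)$, where $g:\mathcal X\to\mathbb R^k$ is bounded and $h:\mathbb R^k\to\mathbb R^k$ is continuous. We assume that $(g,h)\in\mathcal B$ implies $(g,0)\in\mathcal B$.

**Definition 1.** *A network is a finite or infinite sequence $(v_s)$ with $(v_0,0)\in\mathcal B$ and*
$$v_{s+1}=(1-\theta_s)v_s+\theta_s(g_s+h_s\circ v_s),\qquad (g_s,h_s)\in\mathcal B,\quad\theta_s\in(0,1].$$
*It is infinitely deep if $\sum_s\theta_s=\infty$. An equilibrium is a solution of $v=g+h\circ v$ with $(g,h)\in\mathcal B$.*

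For $\lambda\in[0,1)$, we consider two conditions on a feedback branch, each required for all $z,z'$:
$$\textbf{(L)}\ \ \|h(z)-h(z')\|\le\lambda\|z-z'\|,\qquad\quad \textbf{(P)}\ \ \|h(z)-h(z')\|\le\lambda\|p(z)-p(z')\|_*.$$
Condition (P) implies (L), and the two coincide for the squared loss.

**Remark** The state here is the output itself. This is the relevant case, because the blocks of ResFGB-FW take values in the span of the output weights and all other components of its state decay. Suppose that $\sigma$ is 1-Lipschitz and that the rows of $C_2,D_2$ have $\ell_1$-norms at most $\Lambda_2^C,\Lambda_2^D$. For the logistic losses, $C_2\sigma(D_2z+b)$ then satisfies (L) and $C_2\sigma(D_2p(z)+b)$ satisfies (P), with $\lambda=\Lambda_2^C\Lambda_2^D$.

### 2.3 Functional gradient

We write $\langle f,f'\rangle=\mathbb E[f(X)^\top f'(X)]$. The negative functional gradient of $\mathcal E$ at $u$ is
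$$r_u(x)=-\nabla e_x(u(x))=\mathbb E[Y\mid X=x]-p(u(x)).$$
The best first-order progress that one block can make is
$$\operatorname{gap}(u)=\sup_{(g,h)\in\mathcal B}\langle r_u,\ g+h\circ u-u\rangle.$$

## 3 Brief Review of ResFGB-FW

Algorithm 1 states the Frank-Wolfe rule underlying ResFGB-FW in our notation.

**Algorithm 1** Frank-Wolfe boosting of a residual-like network

> **Input:** a sample $(x_i,y_i)_{i=1}^n$, the depth $T$, and learning rates $\eta_t$
>
> $u_0\leftarrow0$
>
> **for** $t=0$ to $T-1$ **do**
>
> $\quad$ Choose $(g,h)\in\mathcal B$ maximizing $\sum_i\big(y_i-p(u_t(x_i))\big)^\top\big(g(x_i)+h(u_t(x_i))\big)$
>
> $\quad\iota_t\leftarrow g+h\circ u_t,\qquad u_{t+1}\leftarrow(1-\eta_t)u_t+\eta_t\iota_t$
>
> **Return** $u_T$

Our analysis uses only the following property, in which $\zeta$ accounts for sampling and optimization errors.

**Assumption 1.** *The iterates are bounded functions with $u_{t+1}=(1-\eta_t)u_t+\eta_t\iota_t$, where $\eta_t=q/(t+t_0)$ and $t_0\ge q\ge1$. For some $\Gamma,\zeta\ge0$ and all $t<T$,*
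$$\mathbb E\|\iota_t(X)-u_t(X)\|^2\le\Gamma^2,\qquad\langle r_{u_t},\iota_t-u_t\rangle\ge\operatorname{gap}(u_t)-\zeta-\Gamma\eta_t.$$

This asks that the chosen block be nearly the best available. It does not ask that any block be good. It does require both branches to be optimized, whereas condition (A2) of Nitanda and Suzuki (2020) compares the block only with input branches.

The original method works in a feature space and constructs its blocks by kernel smoothing. It satisfies Assumption 1 without modification. To state this for two classes, let $\mathcal K_1,\mathcal K_2$ be its embedding classes, $\overline w$ its fixed output weights, and $\phi_t$ its features. Set
$$V=\tfrac12(\overline w_{*,1}-\overline w_{*,2}),\qquad V^+=V/\|V\|_2^2,\qquad\mathcal D_i=\operatorname{conv}\{Ae: e\in\mathcal K_i,\ \|A\|_F\le1\}.$$

**Proposition 1.** *Suppose the norm and margin conditions (A1) and (A3) of Nitanda and Suzuki (2020) hold, and both of their kernel problems (6) are solved exactly. Let $\eta_t=2/(t+t_0)$ with $t_0\ge2$. Then $u_t=V^\top\phi_t$ satisfies Assumption 1 on the empirical distribution, with $\zeta=0$, with $\Gamma$ independent of $T$, and with*
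$$\mathcal B=\big\{\big(b_1V^\top\xi_1,\ z\mapsto b_2V^\top\xi_2(V^+z)\big):\ \xi_i\in\mathcal D_i,\ b_i\ge0,\ b_1+b_2^2/4\le1\big\}.$$

The shallow benchmark of that paper is the case $(b_1,b_2)=(1,0)$.

## 4 Convergence Analyses

We now compare the iterates with deep networks. All proofs are in the Appendix. For $\mu\in(0,1]$, set
$$\varepsilon_T(\mu)=\frac\zeta\mu+\mathcal E(u_0)\Big(\frac{t_0}{T+t_0}\Big)^{q\mu}+\Big(\Gamma+\frac{\Gamma^2}2\Big)\sum_{t<T}\eta_t^2\Big(\frac{t+1+t_0}{T+t_0}\Big)^{q\mu}.$$
Apart from $\zeta/\mu$, this is $O(1/T)$ if $q\mu>1$, $O(\log T/T)$ if $q\mu=1$, and $O(T^{-q\mu})$ otherwise.

**Global Convergence.** For step sizes $(\theta_s)$ and nonnegative numbers $\rho=(\rho_s)$, define
$$Q_S(\rho)=\rho_S+2\lambda\sum_{s<S}\theta_s\rho_s\prod_{j=s+1}^{S-1}\big(1-(1-\lambda)\theta_j\big).\tag{1}$$
With $\rho_s=\mathcal E(v_s)$, this is a deeply supervised objective in the sense of Lee et al. (2015). It adds discounted risks of earlier layers to the risk of the last layer.

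**Theorem 1 (Two classes).** *Suppose Assumption 1 holds and $k=1$. For every network $v_0,\dots,v_S$ whose feedback branches satisfy (L),*
$$\mathcal E(u_T)\le Q_S\big(\mathcal E(v_0),\dots,\mathcal E(v_S)\big)+\varepsilon_T(1-\lambda).$$

Thus greedy training reaches the globally optimal value of a nonconvex end-to-end problem, at a rate that does not depend on $S$. The case $S=0$, $\lambda=0$ is the known $O(1/T)$ comparison with shallow networks.

**Theorem 2 (Any number of classes).** *Suppose Assumption 1 holds. For every network $v_0,\dots,v_S$ whose feedback branches satisfy (P),*
$$\mathcal E(u_T)\le\frac{\mathcal E(v_S)+\sum_{s<S}\theta_s\mathcal E(v_s)}{1+(1-\lambda^2)\sum_{s<S}\theta_s}+\varepsilon_T(1-\lambda^2).$$
*The bound of Theorem 1 also holds, with the factor $2\lambda$ in (1) reduced to $\lambda$.*

Letting $S\to\infty$ gives the main result.

**Corollary 1 (Main result).** *Suppose Assumption 1 holds. Let $\mathcal E^*$ be $\limsup_s\mathcal E(v_s)$ for an infinitely deep network, or $\mathcal E(v)$ for an equilibrium. Then*
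$$\mathcal E(u_T)\le\begin{cases}\dfrac{1+\lambda}{1-\lambda}\,\mathcal E^*+\varepsilon_T(1-\lambda)&\text{if }k=1\text{ and its feedback satisfies (L)},\\[3mm]\dfrac1{1-\lambda^2}\,\mathcal E^*+\varepsilon_T(1-\lambda^2)&\text{if its feedback satisfies (P)}.\end{cases}$$

**Remark** The factors multiply the excess over the Bayes risk. If any such network converges to the Bayes risk, then so does boosting as $T\to\infty$ and $\zeta\to0$. For fixed learning rates, the bounds hold for all $\lambda$ at once.

**Remark** Let $\psi$ have slopes in $[a,\kappa a]$ and put $c=2\kappa a/(\kappa+1)$. Then $\psi(w^\top x)$ is the equilibrium of $g(x)=cw^\top x$ and $h=\mathrm{id}-c\psi^{-1}$, and $h$ has Lipschitz constant at most $(\kappa-1)/(\kappa+1)$. When $\mathcal B$ contains these blocks, Corollary 1 gives the factor $(\kappa+1)^2/(4\kappa)$ for the squared loss.

**Generalization Bound.** We next verify Assumption 1 for the true distribution when training uses samples.

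**Assumption 2.** *Inputs lie in $[-1,1]^d$. The activation $\sigma$ is odd, 1-Lipschitz, and bounded by one. The set $\mathcal B$ consists of all pairs $g(x)=C_1\sigma(D_1x)$, $h(z)=C_2\sigma(D_2z+b)$ of any width, where $\|b\|_\infty\le1$ and the rows of $C_i,D_i$ have $\ell_1$-norms at most $\Lambda_i^C,\Lambda_i^D$.*

**Proposition 2.** *Suppose Assumption 2 holds. With probability at least $1-\delta$, Algorithm 1 satisfies Assumption 1 for the true distribution in each of the following cases.*

*(a) If $\Lambda_2^C\Lambda_2^D<1$ and one sample of size $n$ is used throughout, it does so for all $T$, with $\zeta=C\sqrt{\log(2d/\delta)/n}$.*

*(b) If every round uses a fresh sample of size $n$, it does so with $\zeta=C\sqrt{\log(2dT/\delta)/n}$. This remains true when $h$ reads $p(z)$ instead of $z$.*

*The constants $C$ and $\Gamma$ depend only on the loss, $k$, the label range, and the norm bounds.*

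Together with Corollary 1, this gives guarantees that shallow boosting cannot match.

**Proposition 3.** *Consider the scalar squared loss and Assumption 2 with $\sigma(z)=\max\{-1,\min\{z,1\}\}$ and $(\Lambda_1^C,\Lambda_1^D,\Lambda_2^C,\Lambda_2^D)=(\frac32,2,\frac12,1)$. For every even $m\geq 2$, there is a distribution on $\{0,1\}^{2m}\times\{0,1\}$ with the following properties.*

*(a) With probability at least $1-\delta$, Algorithm 1 with $q=t_0=2$ satisfies $\mathcal E(u_T)\le C\big(1/T+\sqrt{\log(4m/\delta)/n}\big)$, where $C$ is an absolute constant.*

*(b) Every $f=\sum_jc_j\sigma(w_j^\top x+b_j)$ with $\|w_j\|_1\le2$ and $\mathcal E(f)\le2^{-15}m^{-4}$ has $\sum_j|c_j|\ge2^{m/4}/(384m^2)-2$.*

## 5 Optimality Analyses

We now show that the factors above cannot be reduced by a cleverer use of the weak learner.

In this section, the input branches are the linear maps on $\mathbb R^d$ whose rows have $\ell_1$-norm at most one. The feedback branches are $ah$ with $|a|\le1$, for a single known map $h$. A *weak learning query* is a function $\varphi(x,y)\in[-1,1]$. Its answer consists of $\mathbb E\varphi$ and all $d$ correlations $\mathbb E[\varphi X_i]$, each within a tolerance $\tau\in(0,1]$. One query thus evaluates every weak learner under an arbitrary weighting of the data. A learner sees $\nu$ only through such queries, and may be adaptive, be randomized, and return any function.

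On the problems constructed below, a round of boosting takes $k+1$ queries and has $\zeta=O(\tau)$. Hence boosting attains its guarantees with a number of queries independent of $d$.

**Definition 2.** *A family of problems with arbitrarily large dimensions is hard at level $\mathcal E_0>0$ if, for every $\epsilon>0$, there is $C$ with the following property. For each of these dimensions $d$, each $\tau$, and each learner making at most $d\tau^2/C-1$ queries, some member of dimension $d$ and some valid answers force $\mathcal E\ge\mathcal E_0-\epsilon$ with probability at least $0.9$.*

**Theorem 3 (Optimality).** *Fix $\lambda\in(0,1)$ and $\epsilon>0$. In each case below, there is a family that is hard at some level $\mathcal E_0>0$ and whose members all have the stated competitor.*

*(i) Binary logistic loss with (L). Given any step sizes and any $\rho_0,\dots,\rho_S\ge0$ with $Q_s(\rho)\ge1$ for all $s\le S$: a network with $\mathcal E(v_s)\le(\rho_s+\epsilon)\mathcal E_0$ for all $s\le S$.*

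*(ii) Binary logistic loss with (L): an equilibrium with $\mathcal E(v)\le\big(\frac{1-\lambda}{1+\lambda}+\epsilon\big)\mathcal E_0$.*

*(iii) Binary logistic or scalar squared loss with (P): an equilibrium with $\mathcal E(v)\le(1-\lambda^2+\epsilon)\mathcal E_0$.*

*(iv) Three-class logistic loss with (L): an equilibrium with $\mathcal E(v)\le\epsilon\,\mathcal E_0$.*

Parts (ii)–(iv) complete the table in Section 1, for Algorithm 1 as well as for any other learner making few queries.

Part (i) is a converse to Theorem 1. Measure the layer risks of a network in units of the limiting excess risk of exact boosting. Theorem 1, applied to each prefix, says that they satisfy $Q_s(\rho)\ge1$ for all $s$. Part (i) says that every such profile can be matched up to $\epsilon$. For example, $\theta_0=1$ and $\rho=(1/\lambda,0)$ show that no finite factor holds against the last layer alone, so the intermediate risks in (1) cannot be dropped.

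**Remark** These are unconditional bounds on queries, not on running time. They are exponential in the number of bits that specify a basic weak learner. Appendix D also gives a version with fixed input dimension.

## 6 Conclusion

We have determined the worst-case cost of training a contractive residual-like network greedily. Against infinitely deep networks, it is $(1+\lambda)/(1-\lambda)$ for two classes with logit feedback, and $1/(1-\lambda^2)$ for any number of classes with probability feedback. Both factors are optimal in the weak learning query model. With three classes and logit feedback, one logit can carry a computation that the loss does not see, and the cost is unbounded. It remains open whether the same thresholds hold for polynomial-time learners under standard hardness assumptions.

# Appendix

## A Proofs of Theorems 1 and 2 and Corollary 1

The first lemma turns a deep network into a lower bound on the progress of a single block.

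**Lemma 1.** *Let $v_0,\dots,v_S$ be a network and let $\beta\in[0,1]$. Set $w_s=\prod_{j=s}^{S-1}(1-\beta\theta_j)$ and $W=w_0+\sum_{s<S}\theta_sw_{s+1}$. Then $W\ge1$, $\beta W\le1$, and for every bounded $u$,*
$$W\operatorname{gap}(u)\ge\mathcal E(u)-\mathcal E(v_S)+\sum_{s<S}\theta_sw_{s+1}\langle r_u,R_s\rangle,$$
*where $R_s=(1-\beta)(v_s-u)+h_s\circ u-h_s\circ v_s$.*

*Proof.* Since $w_{s+1}-w_s=\beta\theta_sw_{s+1}$ and $w_S=1$, we have $w_0+\beta\sum_s\theta_sw_{s+1}=1$. This gives both bounds on $W$.

Put $\Delta_s=v_s-u$. The recursion for $v_{s+1}$ gives
$$\theta_s(g_s+h_s\circ u-u)=\Delta_{s+1}-(1-\beta\theta_s)\Delta_s+\theta_sR_s.$$
Multiply by $w_{s+1}$, sum over $s$, and add $w_0\Delta_0$. The terms in $\Delta_s$ telescope:
$$w_0(v_0-u)+\sum_{s<S}\theta_sw_{s+1}(g_s+h_s\circ u-u)=\Delta_S+\sum_{s<S}\theta_sw_{s+1}R_s.$$
Take the inner product with $r_u$. The left side is at most $W\operatorname{gap}(u)$, because $(v_0,0)$ and all $(g_s,h_s)$ belong to $\mathcal B$. By convexity, $\langle r_u,\Delta_S\rangle\ge\mathcal E(u)-\mathcal E(v_S)$. ∎

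The second lemma is the usual Frank-Wolfe recursion.

**Lemma 2.** *Suppose Assumption 1 holds. Let $E\ge0$ and $0<\mu\le\mu'\le1$. If $\operatorname{gap}(u_t)\ge\mu'(\mathcal E(u_t)-E)$ for all $t<T$, then $\mathcal E(u_T)\le E+\varepsilon_T(\mu)$.*

*Proof.* Smoothness gives
$$\mathcal E(u_{t+1})\le\mathcal E(u_t)-\eta_t\langle r_{u_t},\iota_t-u_t\rangle+\eta_t^2\Gamma^2/2.$$
Hence $a_t=\max\{\mathcal E(u_t)-E,0\}$ satisfies
$$a_{t+1}\le(1-\mu\eta_t)a_t+\eta_t\zeta+(\Gamma+\Gamma^2/2)\eta_t^2.$$
Unroll this inequality, using $a_0\le\mathcal E(u_0)$ and
$$\prod_{j=t}^{T-1}(1-\mu\eta_j)\le\Big(\frac{t+t_0}{T+t_0}\Big)^{q\mu},\qquad\sum_{t<T}\eta_t\prod_{j=t+1}^{T-1}(1-\mu\eta_j)\le\frac1\mu.\qquad∎$$

**Proof of Theorem 1.** Take $\beta=1-\lambda$ and fix $x$. Since $h_s$ is scalar and $\lambda$-Lipschitz, $R_s=a(v_s-u)$ for some $a\in[0,2\lambda]$. By convexity and nonnegativity of $e_x$,
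$$r_uR_s\ge a\big(e_x(u)-e_x(v_s)\big)\ge-2\lambda e_x(v_s).$$
Lemma 1 now gives $W\operatorname{gap}(u)\ge\mathcal E(u)-Q_S(\mathcal E(v_0),\dots,\mathcal E(v_S))$. Apply Lemma 2 with $\mu'=1/W\in[1-\lambda,1]$. ∎

**Proof of Theorem 2.** A nonnegative 1-smooth function $F$ on $\mathbb R^k$ satisfies $\|\nabla F\|_*^2\le2F$, as one sees by minimizing its quadratic upper bound. Fix $x$ and put $a=\|p(u)-p(v_s)\|_*$. Apply this fact to $e_x$ at $u$, and to $z\mapsto e_x(z)-e_x(u)+r_u^\top(z-u)$ at $v_s$. We obtain
$$\|r_u\|_*^2\le2e_x(u),\qquad r_u^\top(v_s-u)\ge e_x(u)-e_x(v_s)+a^2/2.$$
By (P),
$$r_u^\top R_s\ge(1-\beta)\big(e_x(u)-e_x(v_s)+a^2/2\big)-\lambda a\|r_u\|_*.\tag{2}$$

First take $\beta=0$. Since $\lambda a\|r_u\|_*\le a^2/2+\lambda^2e_x(u)$, the right side of (2) is at least $(1-\lambda^2)e_x(u)-e_x(v_s)$. With $\Theta=\sum_{s<S}\theta_s$, Lemma 1 yields
$$(1+\Theta)\operatorname{gap}(u)\ge\big(1+(1-\lambda^2)\Theta\big)\mathcal E(u)-\mathcal E(v_S)-\sum_{s<S}\theta_s\mathcal E(v_s).$$
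Lemma 2 with $\mu'=(1+(1-\lambda^2)\Theta)/(1+\Theta)\in[1-\lambda^2,1]$ proves the first claim.

Next take $\beta=1-\lambda$. Since $a\|r_u\|_*\le a^2/2+e_x(u)$, the right side of (2) is at least $-\lambda e_x(v_s)$. The second claim follows as in Theorem 1. ∎

**Proof of Corollary 1.** The weights in (1) sum to at most $1+2\lambda/(1-\lambda)=(1+\lambda)/(1-\lambda)$. The weights in the first bound of Theorem 2 sum to at most $1/(1-\lambda^2)$. In both cases, the weight of each fixed layer tends to zero as $S\to\infty$, because $\sum_s\theta_s=\infty$. This proves the claim for infinitely deep networks.

An equilibrium with contractive $h$ is the uniform limit of the network $v_0=g$, $v_{s+1}=g+h\circ v_s$. Therefore $\mathcal E(v_s)\to\mathcal E(v)$, and the claim for equilibria follows. ∎

## B Proof of Proposition 1

The feature gradient is $\nabla_\phi\mathcal R_n(\phi_t)=-Vr_{u_t}$. Kernel smoothing preserves its range, so every block takes values in the line $\mathbb RV$. As $\phi_0(x)=x$,
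$$\phi_t(x)=V^+u_t(x)+a_t(I-V^+V^\top)x,\qquad a_t=\prod_{j<t}(1-\eta_j)\le\Big(\frac{t_0}{t+t_0}\Big)^2.\tag{3}$$

Let $Z_i$ be the RKHS norm of the gradient smoothed by the $i$-th selected kernel. The kernel problems are solved exactly, so
$$Z_1=\sup_{\xi\in\mathcal D_1}\langle r_{u_t},V^\top\xi\rangle,\qquad Z_2=\sup_{\xi\in\mathcal D_2}\langle r_{u_t},V^\top\xi\circ\phi_t\rangle.$$
The block $\overline\iota_t$ of ResFGB-FW is minus the sum of the two smoothed gradients, divided by $Z_1$. Propositions 2 and 3 of Nitanda and Suzuki (2020) show that $Z_1>0$ and that $\|\overline\iota_t\|_{L_2}$ is bounded uniformly in $t$. Put $\iota_t=V^\top\overline\iota_t$. Since $u_t$ is a convex combination of $u_0,\iota_0,\dots,\iota_{t-1}$, the first inequality of Assumption 1 holds.

For $b_1+b_2^2/4\le1$, the reproducing property and $(Z_2-b_2Z_1/2)^2\ge0$ give
$$\langle r_{u_t},\iota_t\rangle=Z_1+Z_2^2/Z_1\ge(1-b_2^2/4)Z_1+b_2Z_2\ge b_1Z_1+b_2Z_2.$$
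By (A1), the elements of $\mathcal D_2$ are uniformly Lipschitz. Also $|r_{u_t}|\le2$ and $b_2\le2$. By (3), replacing $\phi_t$ by $V^+u_t$ therefore changes $b_2Z_2$ by $O(a_t)=O(\eta_t)$. This gives the second inequality for a sufficiently large $\Gamma$. ∎

## C Proofs of Propositions 2 and 3

**Proof of Proposition 2.** All coordinates of the states and block outputs are bounded by $\Lambda_1^C+\Lambda_2^C$, which gives $\Gamma$. We may take $\zeta$ to be twice the largest difference between the empirical and true means of $(y-p(u(x)))^\top\iota(x)$, over the possible states $u$ and block outputs $\iota$.

Suppose that all their coordinates lie in a fixed uniformly bounded class $\mathcal U$. Let $\mathfrak R_n(\mathcal U)=\mathbb E\sup_{f\in\mathcal U}\frac1n\sum_i\epsilon_if(x_i)$, with independent random signs $\epsilon_i$. The integrand above is Lipschitz in $(u(x),\iota(x))\in\mathbb R^{2k}$ on bounded sets. For real functions $F_i$ that are $L$-Lipschitz in $\ell_2$, Maurer (2016, Corollary 4) proves
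$$\mathbb E\sup_f\sum_i\epsilon_iF_i(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,j}\epsilon_{ij}f_j(x_i).$$
With symmetrization and McDiarmid's inequality, this gives, with probability at least $1-\delta$,
$$\zeta\le C\big(\mathfrak R_n(\mathcal U)+\sqrt{\log(2/\delta)/n}\big).$$

(a) We use a layer-wise recursion in the spirit of Nitanda and Suzuki (2020). Let $\mathcal U_0=\{0\}$ and
$$\mathcal U_{j+1}=\Lambda_1^C\operatorname{conv}\{\sigma(w^\top x):\|w\|_1\le\Lambda_1^D\}+\Lambda_2^C\operatorname{conv}\sigma\big(\Lambda_2^D\mathcal U_j+[-1,1]\big).\tag{4}$$
These classes are convex, symmetric, and increasing. By induction, the coordinates of $u_t$ lie in $\mathcal U_t$, and those of every $g+h\circ u_t$ lie in $\mathcal U_{t+1}$. The scalar contraction inequality and the finite class bound give
$$\mathfrak R_n(\mathcal U_{j+1})\le\frac{\Lambda_1^C\Lambda_1^D\sqrt{2\log(2d)}+\Lambda_2^C}{\sqrt n}+\Lambda_2^C\Lambda_2^D\,\mathfrak R_n(\mathcal U_j).$$
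Since $\Lambda_2^C\Lambda_2^D<1$, monotone convergence gives $\mathfrak R_n(\bigcup_j\mathcal U_j)\le C\sqrt{\log(2d)/n}$.

(b) Condition on the earlier rounds, so that $u_t$ is fixed. Apply (4) once, starting from the symmetric convex hull of the coordinates of $u_t$ or of $p\circ u_t$, and adjoin the coordinates of $u_t$. The resulting class has complexity at most $C\sqrt{\log(2d)/n}$. A union bound over the rounds finishes the proof. ∎

**Proof of Proposition 3.** Let $X=(a,a')$ be uniform on $\{0,1\}^m\times\{0,1\}^m$. Put $N=a^\top a'$ and $\gamma=1/(32m^2)$, and let
$$\mathbb P(Y=1\mid X)=f^*(X)=\frac N{2m}+\gamma\mathbf 1\{N\text{ is odd}\}.$$

(a) The function
$$g=\frac N{2m}=\frac1{2m}\sum_i\big(\sigma(a_i)+\sigma(a_i')-\sigma(a_i+a_i')\big)$$
is an admissible input branch. Let $z_j$ be the value of $f^*$ at $N=j$. Then $z_{j+1}-z_j\ge1/(4m)$. On $[0,1]$, let $h$ interpolate linearly the values $h(z_j)=\gamma\mathbf 1\{j\text{ is odd}\}$ and vanish beyond $z_m$. Its slopes are at most $4m\gamma$ in absolute value, so on $[0,1]$,
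$$h(z)=\sum_{j=1}^m\alpha_j(z_j-z)_+=\sum_{j=1}^m\alpha_j\big(\sigma(1)-\sigma(z+1-z_j)\big),\qquad|\alpha_j|\le8m\gamma.$$
The last expression defines $h$ on $\mathbb R$. Its outer weights sum in absolute value to at most $16m^2\gamma=1/2$, so $h$ is admissible and $1/2$-Lipschitz. Since $f^*=g+h\circ f^*$, the Bayes predictor is an equilibrium. Apply Proposition 2(a) and Corollary 1, noting that $q(1-\lambda^2)=3/2>1$.

(b) Let $\chi=(-1)^N$. Orthogonality of the Hadamard matrix gives $|\mathbb E[F(a)F'(a')\chi]|\le2^{-m/2}$ whenever $|F|,|F'|\le1$. In any allowed neuron, the contribution of $a$ to the preactivation ranges over an interval of length at most $2$. Round it to $K=\lceil2^{m/4}\rceil$ levels. The neuron changes by at most $1/K$ and becomes a sum of $K$ such products. Its correlation with $\chi$ is therefore at most $1/K+K2^{-m/2}\le3\cdot2^{-m/4}$.

The assumed risk bound means $\|f-f^*\|_{L_2}\le\gamma/4$. Since $f^*=g+\gamma/2-\gamma\chi/2$, and $g+\gamma/2$ is a combination of allowed neurons with total weight at most $2$,
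$$\gamma/4\le|\langle f-g-\gamma/2,\chi\rangle|\le3\cdot2^{-m/4}\Big(\sum_j|c_j|+2\Big).$$
Rearranging proves the claim. ∎

## D Proof of Theorem 3

We first show that a feature can be hidden whenever its conditional mean does not depend on the label.

**Lemma 3.** *Let $(\xi,Y)$ be finitely supported, with $\xi\in\mathbb R^m$ and $\mathbb E[\xi\mid Y]=\mathbb E\xi$. Let $\mathcal E_0>0$ be the infimal excess risk of constants for predicting $Y$ from $\xi$. Let $X=(\xi^1,\dots,\xi^M)$ consist of independent copies of $\xi$. Under $\nu_J$, draw $Y$ from its conditional law given $\xi=\xi^J$. Then the family of all $\nu_J$, $1\le J\le M<\infty$, is hard at level $\mathcal E_0$.*

*Proof.* Let $\nu_0$ be the product of the marginals of $X$ and $Y$, which do not depend on $J$. The function $\chi_J=d\nu_J/d\nu_0-1$ depends only on $(\xi^J,Y)$ and is bounded independently of $M$. Fix a coordinate of $\xi$, and let $z^i$ be that coordinate of $\xi^i-\mathbb E\xi$.

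Under $\nu_0$, each of $\chi_J$, $z^i$, and $z^J\chi_J$ has conditional mean zero given $Y$. For the last one, this is the hypothesis, because $\mathbb E_0[z^J\chi_J\mid Y]=\mathbb E_J[z^J\mid Y]=0$. It follows that each of the four families
$$\{\chi_J\}_J,\qquad\{z^J\chi_J\}_J,\qquad\{z^i\chi_J\}_{i<J},\qquad\{z^i\chi_J\}_{i>J}$$
is orthogonal in $L_2(\nu_0)$. Indeed, in the product of two distinct members of one family, some copy of $\xi$ occurs in exactly one conditionally centered factor.

We have $\mathbb E_J[\varphi F]-\mathbb E_0[\varphi F]=\mathbb E_0[\varphi F\chi_J]$. Apply Bessel's inequality to each family and each of the $m$ coordinates. For every query $\varphi$, this gives
$$\sum_{J=1}^M\ \max_{F\in\{1,X_1,\dots,X_d\}}\big|\mathbb E_J[\varphi F]-\mathbb E_0[\varphi F]\big|^2\le C_1,\tag{5}$$
where $d=mM$ and $C_1$ is independent of $M$.

Fix the learner's random bits, and answer its $N$ queries exactly according to $\nu_0$. Let $f$ be its output. By (5), these answers are valid for all but $NC_1/\tau^2$ indices $J$.

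Add a constant to the loss so that $l\ge0$. Put $H=\inf_z\mathbb E\,l(z,Y)$ and $K=1+H/\min_y\mathbb P(Y=y)$, with the minimum over the support. For every $z$, we have $\mathbb E\min\{l(z,Y),K\}\ge H$: either no truncation occurs, or one label alone contributes at least $H$. Hence $\mathbb E_0\min\{l(f(X),Y),K\}\ge H$. Apply (5) to this truncated loss divided by $K$. For all but $C_1K^2/\epsilon^2$ indices, the risk of $f$ under $\nu_J$ is at least $H-\epsilon$, so its excess risk is at least $\mathcal E_0-\epsilon$.

If $N+1\le d\tau^2/C$ with $C$ large, at most $M/10$ indices are excluded in total. Use the oracle that gives the $\nu_0$ answer whenever it is valid and the true answer otherwise. Averaging over the random bits yields an index $J$ with the required property. ∎

Only four-wise independence of the copies was used. One may therefore take $X$ uniform on $[0,1)^4$ and let $\xi^i$ be a step function of $X_1+iX_2+i^2X_3+i^3X_4\bmod1$. These variables are four-wise independent because a nonsingular integer matrix preserves the uniform measure on the torus. With the coordinates of the $\xi^i$ as basic weak learners, the bound $\Omega(M\tau^2)$ then holds in input dimension four.

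It remains to construct $(\xi,Y)$ in each case. Under $\nu_J$, the competitor reads its input branches from the coordinates of $\xi^J$.

**Case (i).** Let $A>0$, $\delta\in(0,1)$, $\mathbb P(Y=1)=\pi=e^{-2A}$, and $h(z)=\lambda|z+A|$. If $Y=-1$, set $Z_s=0$ for all $s$. If $Y=1$, toss one coin and set, for all $s$,
$$Z_s=\begin{cases}Q_s(\rho)/(1-\delta)&\text{with probability }1-\delta,\\-\rho_s/\delta&\text{with probability }\delta.\end{cases}$$
Define
$$v_s=A(Z_s-1),\qquad g_s=\frac{v_{s+1}-(1-\theta_s)v_s}{\theta_s}-h(v_s),\qquad\xi=(v_0,g_0,\dots,g_{S-1}).$$
By construction, $(v_s)$ is a network with input $\xi$.

Given $Y=1$, the mean of $Z_s$ is $m_s=Q_s(\rho)-\rho_s$, and the mean of $|Z_s|$ is $m_s+2\rho_s$. By (1), $m_0=0$ and
$$m_{s+1}=(1-\theta_s)m_s+\lambda\theta_s(m_s+2\rho_s).$$
Since $h(v_s)=\lambda A|Z_s|$, every coordinate of $\xi$ has conditional mean $-A$ under either label. Thus Lemma 3 applies.

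As $\rho_0=Q_0(\rho)\ge1$, the value of $v_0$ determines $Y$. The Bayes risk is zero, and $\mathcal E_0$ is the entropy of $Y$, which is at least $2A\pi$. On $Y=-1$, the loss of $v_s$ is at most $\pi$. On $Y=1$, it is at most $\log2+2\max\{-v_s,0\}$. Because $Q_s(\rho)\ge1$, we have $v_s\ge0$ on the first outcome of the coin. Therefore
$$\mathcal E(v_s)\le2\pi+2A\pi(\rho_s+\delta)\le(\rho_s+\delta+1/A)\,\mathcal E_0.$$
Choose $\delta+1/A\le\epsilon$.

**Case (ii).** Use the same construction with a single variable $Z$, replacing $Q_s(\rho)$ by $1$ and $\rho_s$ by $\rho=(1-\lambda)/(1+\lambda)$. Set $v=A(Z-1)$ and $\xi=v-h(v)$. Then $v$ is the equilibrium with input branch $\xi$, and
$$\mathbb E[Z-\lambda|Z|\mid Y=1]=(1-\lambda)-(1+\lambda)\rho=0.$$
Thus $\mathbb E[\xi\mid Y]=-A$. Since $\mathrm{id}-h$ is invertible, $\xi$ determines $v$ and hence $Y$. The risk estimate from (i) applies unchanged.

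**Case (iii).** Here $p=\tanh$ or $p=\mathrm{id}$, and $h=\lambda|p|$ satisfies (P). Let $\pi,\delta\in(0,1)$, and let $B$ be Bernoulli with mean $\pi$. If $B=0$, set $v=0$. If $B=1$, let $v$ take the values $\pm\lambda\delta$ with mean $\lambda p(\lambda\delta)$. Given $B$, draw $Y\in\{\pm1\}$ independently of $v$, with mean $p(\delta B)$.

Then $\xi=v-h(v)$ has mean zero given $B$, and hence given $Y$. It determines $v$ and $B$, so the Bayes predictor is $\delta B$. Since $\Phi''(0)=1$, as $\delta\to0$,
$$\mathcal E(v)\sim\tfrac12\mathbb E(v-\delta B)^2\sim\tfrac12\delta^2\pi(1-\lambda^2),\qquad\mathcal E_0\sim\tfrac12\delta^2\pi(1-\pi).$$
Choose $\pi$ and then $\delta$ small, and apply Lemma 3. For the squared loss one may instead take $\delta=1$ and $Y=B$. The formulas are then exact and the labels are noiseless, so the factor is also optimal for the plain squared error.

**Case (iv).** Let classes 1 and 2 be equally likely, and let class 3 never occur. Let $Z$ be a uniform sign in class 1 and zero in class 2. Set
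$$v=\big(\lambda A|Z|,\ \lambda A/2,\ A(Z-1)\big),\qquad h(z)=\big(\lambda|z_3+A|,\ 0,\ 0\big).$$
The map $h$ satisfies (L). The vector $\xi=v-h(v)=(0,\lambda A/2,A(Z-1))$ has the same mean in both classes and determines the class. Lemma 3 therefore applies with $\mathcal E_0=\log2$. The correct logit of $v$ exceeds both others by at least $\lambda A/2$, so $\mathcal E(v)\le2e^{-\lambda A/2}$. Taking $A$ large completes the proof. ∎
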